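\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qm}{q_{\min}}
\newcommand{\D}[1]{D_\alpha(#1\,\|\,q)}

\begin{document}
\title{A Short Proof of the Complexity Dichotomy for Estimating
R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating the R\'enyi divergence of order $\alpha>1$ of a sampled
distribution $p$ from a known distribution $q$. The main result of Skorski
(2017) is that the sample complexity is polynomial in the alphabet size exactly
when $q$ has no negligible mass. We prove this for every real $\alpha>1$ and
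every $q$ in a few lines. The divergence is a multiple of the logarithm of a
norm. One direction is then the triangle inequality, and the other looks at a
single coordinate.

We also give short proofs of the two distribution-dependent bounds from which
the result was first derived. They use no Poisson sampling, no counting of
overlapping tuples and no Taylor expansion. For some orders these two bounds are
false as originally stated; we identify those orders and prove the bounds for
all others. For integer $\alpha$ the complexity at constant accuracy is
$\Theta\big((\min_i q_i)^{-(1-1/\alpha)}\big)$.
\end{abstract}

\section{Introduction}

\subsection{R\'enyi Divergences in Anomaly Detection}

A network monitor typically holds a model $q$ of normal traffic and must judge
how far the current traffic $p$ has moved from it \cite{GMT05}. R\'enyi
divergences are one of the scores used for this purpose \cite{XLZ11}. The
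monitor sees only samples of $p$, so it needs to know how many samples make the
score reliable.

Skorski \cite{Sko17} showed that the answer depends on the rare events of $q$.
On an alphabet of size $k$, at a fixed order and accuracy, $k^{O(1)}$ samples
suffice if and only if $\qm=\min_i q_i$ is at least $k^{-O(1)}$. This note gives
a simpler proof of that dichotomy and of the quantitative bounds behind it.

\subsection{Our Contribution and Related Works}

\paragraph{The dichotomy}
Let $N$ be the sample complexity at any constant accuracy and any constant error
probability below $\frac12$. For every real $\alpha>1$ and every $q$ we prove
\begin{equation}\label{eq:main}
 \Omega\big(\qm^{-(1-1/\alpha)}\big)\;\le\;N\;\le\;O\big(\qm^{-2}\big),
\end{equation}
which contains the dichotomy. Its proof consists of parts (a) of
Theorems~\ref{thm:upper} and~\ref{thm:lower}. In comparison, the argument in
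\cite{Sko17} needs an integer order for one direction. For the other direction
it is written only for $q$ uniform outside one symbol.

\paragraph{Distribution-dependent bounds}
Parts (b) of our two theorems recover Theorems 1 and 2 of \cite{Sko17}. Our four
corollaries are numbered like the ones they recover; see Table~\ref{tab}. As in
\cite{Sko17}, the order is a constant.

Two restrictions on the order are necessary. Theorem~1 and Corollary~1 of
\cite{Sko17} require $\alpha$ to be an integer, and the term $\sqrt{C_2}$ in its
Theorem~2 requires $\alpha\ge2$. Appendix~\ref{app:orders} shows that these
claims fail at all other orders $\alpha>1$. Neither restriction affects
\eqref{eq:main}.

\begin{table}[h]
\centering
\resizebox{\columnwidth}{!}{%
\begin{tabular}{|l|l|l|l|}
\hline
Assumption on $q$ & Order & Complexity & Reference\\ \hline
none & integer & $\Theta(\qm^{-(1-1/\alpha)})$ &
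 Corollaries \ref{cor:sub}, \ref{cor:blow}\\ \hline
$\qm=\Omega(1/k)$ & integer & $O(k^{1-1/\alpha})$ &
 Corollary \ref{cor:sub}\\ \hline
$\qm\ge k^{-O(1)}$ & real & $k^{O(1)}$ & Corollary \ref{cor:poly}\\ \hline
none & real & $\Omega(\sqrt k)$ & Corollary \ref{cor:sqrt}\\ \hline
$\qm=k^{-\omega(1)}$ & real & $k^{\omega(1)}$ &
 Corollary \ref{cor:blow}\\ \hline
\end{tabular}}
\vspace{4pt}
\caption{Bounds for a fixed $\alpha>1$, at constant accuracy and error
probability.}\label{tab}
\end{table}

\paragraph{Earlier proofs}
The closest other works treat uniform $q$, that is, R\'enyi entropy. At integer
orders they analyze the falling-power estimator, whose summands are dependent.
Acharya et al.\ \cite{AOST17} remove the dependence by Poisson sampling, bound
the variance of Poisson falling powers, and then return to a fixed sample size.
The proof in \cite{Sko17} relies on these steps. Obremski and Skorski
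\cite{OS17} derive a variance identity for the estimator. The proofs in
\cite{Sko23,AK26} view it as a U-statistic and count overlapping tuples of
samples, and \cite{Sko26} uses concentration of self-bounding functions. These
later works track the dependence on a growing order or confidence, which we do
not attempt. Non-integer orders for uniform $q$ were settled by Wang
\cite{Wan26}.

The lower bound of \cite{Sko17} expands the power sum to second order along a
general perturbation of $p$. It then rescales the perturbation, with one case
for the linear term and one for the quadratic term.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{an integer $\alpha\ge2$, the distribution $q$, and $n\ge\alpha$ samples
from $p$}
form $\alpha$ disjoint blocks of $m=\lfloor n/\alpha\rfloor$ samples\;
let $\hat p^{(j)}$ be the empirical distribution of block $j$\;
$\widehat M\gets\sum_i q_i^{1-\alpha}\,\hat p^{(1)}_i\cdots\hat p^{(\alpha)}_i$\;
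\Return $\frac1{\alpha-1}\log\widehat M$, or $0$ if $\widehat M=0$
\caption{Block-product estimator}\label{alg}
\end{algorithm}

\subsection{Our techniques}

For the upper bound in \eqref{eq:main} we write the divergence in terms of a
norm. The triangle inequality then handles the bias and the variance of the
plug-in estimator together, at every real order.

For the finer upper bound we change the estimator. Algorithm~\ref{alg}
multiplies $\alpha$ independent empirical distributions. Its second moment
therefore factors over the blocks, and the expression in
\cite[Theorem~1]{Sko17} is just the binomial expansion of the result.

For the lower bound we use one perturbation only: we mix $p$ with a point mass
on the least likely symbol of $q$. That coordinate alone forces the divergence
up, so nothing has to be expanded. The resulting bound dominates those given by
all the perturbations in \cite{Sko17}.

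The underlying devices are not new. Multiplying independent estimates is a
standard form of decoupling \cite{PG99}; see \cite{Sko20,RPTH26} for uses
connected with collision entropy. We have not seen it used to derive the present
bound. The lower bound is an instance of Le Cam's two-point method, and adding
mass to one symbol is the construction of \cite{OS17} for uniform $q$ (see also
\cite{AOST17}). What we add there is the treatment of arbitrary $p,q$ and the
comparison with general perturbations.

\subsection{Organization}

Section~\ref{sec:pre} fixes notation. Sections~\ref{sec:up} and~\ref{sec:low}
state the two theorems and derive their corollaries, and Section~\ref{sec:con}
concludes. The theorems are proved in Appendices~\ref{app:up}
and~\ref{app:low}. Appendix~\ref{app:orders}, which is not needed for either
theorem or for \eqref{eq:main}, deals with the exceptional orders.

\section{Preliminaries}\label{sec:pre}

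The alphabet is $\{1,\dots,k\}$, labelled so that
$0<\qm=q_1\le\dots\le q_k$. Logarithms are binary and sample sizes are positive
integers. We fix $\alpha>1$ and put
\[
 \beta=1-1/\alpha\in(0,1),\qquad w_i=q_i^{1-\alpha}.
\]
Hidden constants may depend on the order, the accuracy and the error
probability, but never on $k$, $p$ or $q$.

\begin{definition}[Power sum and R\'enyi divergence]
For $x\in\mathbb R^k$ let
\[
 M(x)=\sum_i w_i|x_i|^\alpha=\sum_i q_i\Big|\frac{x_i}{q_i}\Big|^\alpha,
 \quad \|x\|=M(x)^{1/\alpha}.
\]
The R\'enyi divergence of a distribution $p$ from $q$ is
\[
 \D{p}=\frac{\log M(p)}{\alpha-1}=\frac{\log\|p\|}{\beta}.
\]
\end{definition}

Here $\|\cdot\|$ is a weighted $\ell_\alpha$ norm, and Jensen's inequality gives
$\|p\|\ge1=\|q\|$. The difficulty of an instance will be measured by
\[
 \Lambda=\Lambda(p)=\frac{\qm^{-\beta}}{\|p\|}\;\le\;\qm^{-\beta}=\Lambda(q).
\]
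The normalized coordinates $u_i=p_iq_i^{-\beta}/\|p\|$ satisfy
\begin{equation}\label{eq:u}
 u_i^\alpha=\frac{w_ip_i^\alpha}{M(p)},\quad
 \sum_i u_i^\alpha=1,\quad u_i\le\min(1,\Lambda p_i).
\end{equation}

\begin{definition}[Sample complexity]
An estimator, which knows $q$ and may be randomized, is
\emph{$(\delta,\epsilon)$-accurate at $p$} if its output on $n$ independent
samples from $p$ misses $\D{p}$ by more than $\delta$ with probability less than
$\epsilon$. The \emph{sample complexity} $N$ is the least $n$ for which one
estimator is $(\delta,\epsilon)$-accurate at every $p$.
\end{definition}

In the corollaries, $\delta>0$ and $0<\epsilon<\frac12$ are arbitrary constants.
For upper bounds we may assume $\delta\le1$. The lower bounds on $N$ also hold
if accuracy is required only at distributions of full support.

\begin{lemma}[From relative to additive error]\label{lem}
Let $0<\delta\le1$. If $Z\ge0$ and $\E(Z-1)^2<\epsilon\delta^2/4$, then
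$\Pr[\,|\log Z|>\delta\,]<\epsilon$.
\end{lemma}
\begin{proof}
We have $2^{-\delta}\le1-\delta/2$ and $1+\delta/2\le2^\delta$, so the event
implies $|Z-1|>\delta/2$. Apply Markov's inequality to $(Z-1)^2$.
\end{proof}

\section{Upper Bounds on the Sample Complexity}\label{sec:up}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $p$ be any distribution and let $\delta,\epsilon\in(0,1]$.

(a) Let $\alpha>1$ be real and let $\hat p$ be the empirical distribution of $n$
samples. Then $\D{\hat p}$ is $(\delta,\epsilon)$-accurate at $p$ if
\[
 n>\frac{4}{\epsilon\beta^2\delta^2}\cdot\frac{\sum_ip_iq_i^{-2}}{\|p\|^2}.
\]

(b) Let $\alpha\ge2$ be an integer and define
\[
 V(n)=\sum_{r=0}^{\alpha-1}\binom{\alpha}{r}\frac1{n^{\alpha-r}}
 \frac{\sum_iw_i^2p_i^{\alpha+r}}{M(p)^2}.
\]
Then Algorithm~\ref{alg} is $(\delta,\epsilon)$-accurate at $p$ if
\[
 V(n)<\tfrac14(2\alpha)^{-\alpha}\,\epsilon\delta^2 .
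\]
\end{theorem}

The hypothesis of (b) is the condition $V(n)\ll\epsilon\delta^2$ of
\cite[Theorem~1]{Sko17}, with an explicit constant. The proof is in
Appendix~\ref{app:up}. We first draw the worst-case consequences.

\begin{corollary}[Integer orders]\label{cor:sub}
For an integer $\alpha\ge2$ and every $q$ we have $N=O(\qm^{-\beta})$. In
particular, $N=O(k^{1-1/\alpha})$ if $\qm=\Omega(1/k)$.
\end{corollary}

\begin{corollary}[Non-negligible masses]\label{cor:poly}
For a real $\alpha>1$ and every $q$ we have $N=O(\qm^{-2})$. In particular,
$N=k^{O(1)}$ if $\qm\ge k^{-O(1)}$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
In Theorem~\ref{thm:upper}(a) use $\|p\|\ge1$ and
$\sum_ip_iq_i^{-2}\le\qm^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sub}]
By \eqref{eq:u}, for $0\le r\le\alpha$,
\begin{equation}\label{eq:term}
 \frac{\sum_iw_i^2p_i^{\alpha+r}}{M(p)^2}
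 =\sum_{i:\,p_i>0}u_i^{\alpha+r}\Big(\frac{u_i}{p_i}\Big)^{\alpha-r}
 \le\Lambda^{\alpha-r}.
\end{equation}
Hence $V(n)\le2^\alpha\Lambda/n$ for $n\ge\Lambda$. By
Theorem~\ref{thm:upper}(b), any $n$ above a constant multiple of $\Lambda$
suffices, and $\Lambda\le\qm^{-\beta}$ for all $p$.
\end{proof}

\section{Sample Complexity Lower Bounds}\label{sec:low}

A constant output is accurate at any single $p$. A lower bound at $p$ must
therefore ask for accuracy at a nearby distribution as well, and this is also
how the proof in \cite{Sko17} proceeds.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\alpha>1$, $\delta>0$, $0<\epsilon<\frac12$, and let $p$ be any
distribution.

(a) There is a distribution $p'$, within total variation $4^\delta/\Lambda(p)$
of $p$, such that every estimator that is $(\delta,\epsilon)$-accurate at both
$p$ and $p'$ uses
\[
 n\ge(1-2\epsilon)\,4^{-\delta}\Lambda(p)
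\]
samples. If $p$ has full support, so does $p'$.

(b) For any reals $h_i$ with $\eta=\sum_ip_i|h_i|>0$, put
\begin{align*}
 C_1&=\frac{\alpha}{\eta}\cdot\frac{\sum_ih_iw_ip_i^\alpha}{M(p)},\\
 C_2&=\frac{\alpha(\alpha-1)}{4\eta^2}\cdot
      \frac{\sum_ih_i^2w_ip_i^\alpha}{M(p)}.
\end{align*}
Then $C_1\le\alpha\Lambda(p)$, and $\sqrt{C_2}\le\alpha\Lambda(p)$ if
$\alpha\ge2$. Thus in (a) we have $n=\Omega(C_1)$ for all $\alpha>1$, and
$n=\Omega(\max(\sqrt{C_2},C_1))$ for $\alpha\ge2$.
\end{theorem}

Part (b) is \cite[Theorem~2]{Sko17}, where $h_i$ and $\eta$ are called
$\delta_i$ and $\delta$. We do not need its further hypotheses
\begin{equation}\label{eq:extra}
 h_i\ge-\tfrac12,\quad\sum_ip_ih_i=0,\quad\eta<\tfrac12,\quad C_1\ge0.
\end{equation}
The proof is in Appendix~\ref{app:low}.

\begin{corollary}[Arbitrary reference distribution]\label{cor:sqrt}
For a real $\alpha>1$ and every $q$ we have $N=\Omega(\sqrt k)$.
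\end{corollary}
\begin{proof}
For $\alpha\ge2$ take $p=q$ in Theorem~\ref{thm:lower}(a) and note that
$\Lambda(q)=\qm^{-\beta}\ge k^\beta\ge\sqrt k$. The orders $1<\alpha<2$ are
treated in Appendix~\ref{app:orders}.
\end{proof}

\begin{corollary}[Negligible masses]\label{cor:blow}
For a real $\alpha>1$ and every $q$ we have $N=\Omega(\qm^{-\beta})$. In
particular, $N=k^{\omega(1)}$ if $\qm=k^{-\omega(1)}$, and $N=k^{O(1)}$ forces
$\qm\ge k^{-O(1)}$.
\end{corollary}
\begin{proof}
Take $p=q$ in Theorem~\ref{thm:lower}(a).
\end{proof}

Corollaries~\ref{cor:poly} and~\ref{cor:blow} together prove \eqref{eq:main} and
the dichotomy.

\section{Conclusion}\label{sec:con}

The dichotomy rests on two properties of a weighted $\ell_\alpha$ norm: it obeys
the triangle inequality, and it is at least the contribution of any one
coordinate. At integer orders, splitting the sample makes the bounds meet, both
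at $\Lambda(p)$ for each instance and at $\qm^{-\beta}$ in the worst case. At
non-integer orders we do not claim that the exponents in \eqref{eq:main} are
sharp.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:up}

\begin{proof}[Proof of (a)]
An average is at most a maximum, so
$\|x\|^2\le\max_i(x_i/q_i)^2\le\sum_i(x_i/q_i)^2$. Also
$\E(\hat p_i-p_i)^2\le p_i/n$. By the triangle inequality,
\[
 \E\big(\|\hat p\|-\|p\|\big)^2\le\E\|\hat p-p\|^2
 \le\frac1n\sum_ip_iq_i^{-2}.
\]
The estimation error is $\beta^{-1}\log Z$ with $Z=\|\hat p\|/\|p\|$. Apply
Lemma~\ref{lem} with $\beta\delta$ in place of $\delta$.
\end{proof}

\begin{proof}[Proof of (b)]
By Jensen's inequality, $\sum_ip_i(w_ip_i^{\alpha-1})^2\ge M(p)^2$, so the term
$r=\alpha-1$ gives $V(n)\ge\alpha/n$. The hypothesis thus forces $n\ge\alpha$,
and the blocks have size $m\ge n/(2\alpha)$.

The empirical distribution $\hat p$ of one block has $\E\hat p_i=p_i$ and
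\[
 \E\,\hat p_i\hat p_l=\Big(1-\frac1m\Big)p_ip_l+\mathbf 1_{i=l}\frac{p_i}{m}
 \le p_ip_l+\mathbf 1_{i=l}\frac{p_i}{m}.
\]
The blocks are independent, so $\E\widehat M=M(p)$ and
\begin{align*}
 \operatorname{Var}\widehat M
 &=\sum_{i,l}w_iw_l\big[(\E\,\hat p_i\hat p_l)^\alpha-(p_ip_l)^\alpha\big]\\
 &\le\sum_iw_i^2\Big[\Big(p_i^2+\frac{p_i}{m}\Big)^\alpha-p_i^{2\alpha}\Big]
 =M(p)^2\,V(m),
\end{align*}
by the binomial theorem. Since
$V(m)\le(2\alpha)^\alpha V(n)<\epsilon\delta^2/4$, Lemma~\ref{lem} applies to
$Z=\widehat M/M(p)$. For $Z>0$ the estimation error is
$|\log Z|/(\alpha-1)\le|\log Z|$.
\end{proof}

\begin{remark}[Falling powers]
Averaging $\widehat M$ over all orderings of the sample gives
$\sum_iw_in_i^{\underline\alpha}/n^{\underline\alpha}$, where $n_i$ counts the
symbol $i$ and $z^{\underline\alpha}=z(z-1)\cdots(z-\alpha+1)$. This is the
estimator of \cite{Sko17}, normalized to be unbiased. The averaging keeps the
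mean and, by Jensen's inequality, does not increase the variance (the
Rao--Blackwell argument). So (b) holds for that estimator too.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:low}

\begin{proof}[Proof of (a)]
Let $t=4^\delta/\Lambda$. If $t\ge1$, take $p'=p$; the bound holds because
$n\ge1$. Otherwise let $p'=(1-t)p+te_1$, where $e_1$ is the point mass on the
least likely symbol of $q$. The first coordinate alone gives
\[
 \|p'\|\ge t\,\qm^{-\beta}=4^\delta\|p\|,
\]
so $\D{p'}-\D{p}\ge2\delta/\beta>2\delta$. Hence the event $G$ that the output
is within $\delta$ of $\D{p}$ is a failure under $p'$. Since $p'\ge(1-t)p$
pointwise,
\[
 \epsilon>\Pr\nolimits_{p'}[G]\ge(1-t)^n\Pr\nolimits_p[G]
 \ge\Pr\nolimits_p[G]-nt>1-\epsilon-nt.
\]
Therefore $n>(1-2\epsilon)/t$.
\end{proof}

\begin{proof}[Proof of (b)]
By \eqref{eq:u},
\[
 \sum_ih_iu_i^\alpha\le\sum_i|h_i|u_i\le\Lambda\eta,
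\]
which bounds $C_1$. If $\alpha\ge2$, then also
\[
 \sum_ih_i^2u_i^\alpha\le\sum_i(h_iu_i)^2
 \le\Big(\sum_i|h_i|u_i\Big)^2\le\Lambda^2\eta^2,
\]
which bounds $C_2$.
\end{proof}

\section{The Exceptional Orders}\label{app:orders}

\subsection{The bound $\Omega(\sqrt{C_2})$ fails for $1<\alpha<2$}

Let $q$ be uniform on three symbols, let $\sigma=(1-2^{1-\alpha})/10$, and let
$0<\tau\le2/15$. Define $p$ and $h$ by
\[
 p=\big(\tau,\tfrac13-\tau,\tfrac23\big),\qquad
 (p_ih_i)_i=\big(\sigma,-\tfrac1{10},\tfrac1{10}-\sigma\big).
\]
Then $\eta=\frac15$, $h_i\ge-\frac12$ and $\sum_ip_ih_i=0$. Also $C_1\ge0$,
because
\[
 \sum_ih_ip_i^\alpha\ge-\frac{3^{1-\alpha}}{10}
 +\frac{2^{1-\alpha}}{10}\Big(\frac23\Big)^{\alpha-1}=0.
\]
So all of \eqref{eq:extra} holds. The term $i=1$ gives
$C_2=\Omega(\tau^{\alpha-2})$, which is unbounded as $\tau\to0$. Yet by
Corollary~\ref{cor:poly} a constant number of samples suffices for all $p$.

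\subsection{Proof of Corollary~\ref{cor:sqrt} for $1<\alpha<2$}

In \cite{Sko17} this case is deduced from the bound just refuted. We use instead
the birthday argument familiar from uniformity testing (cf.\ \cite{GR00}),
adapted to the weights $w_1\ge\dots\ge w_k$.

\begin{proof}
Fix an integer $b$ with $b^{\alpha-1}>2\cdot4^{\delta(\alpha-1)}$. We may assume
$s=\lfloor k/b\rfloor\ge1$. Split the first $bs$ symbols into consecutive groups
$B_1,\dots,B_s$ of size $b$, and let $p$ be uniform on these symbols. Put
$y_1=1$, and for $j\ge2$ choose $y_j\in B_j$ uniformly and independently. Let
$p^y$ be uniform on $\{y_1,\dots,y_s\}$.

Each weight in $B_1$ is at most $w_{y_1}$, and for $j\ge2$ each weight in $B_j$
is at most $w_{y_{j-1}}$. So for every $y$,
\[
 M(p^y)=s^{-\alpha}\sum_jw_{y_j}\ge\frac{s^{-\alpha}}{2b}\sum_{i\le bs}w_i
 =\frac{b^{\alpha-1}}2M(p).
\]
By the choice of $b$, there is a $\theta$ with
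$\D{p}+\delta<\theta<\D{p^y}-\delta$ for all $y$. An accurate estimator outputs
at most $\theta$ with probability at least $1-\epsilon$ under $p$, and with
probability at most $\epsilon$ under each $p^y$. (If accuracy is assumed only at
full support, mix these distributions with $q$ and let the weight of $q$ tend to
$0$.)

A sample from $p$ or from $p^y$ can be drawn by first choosing a uniform group.
Use the same $n$ groups in both experiments. Given that they are distinct and
avoid $B_1$, the two samples have the same law once we average over $y$. This
condition fails with probability at most $\big(n+\binom n2\big)/s\le n^2/s$.
Hence $n^2\ge(1-2\epsilon)s=\Omega(k)$.
\end{proof}

\subsection{The integer-order bounds fail at non-integer orders}

Let $q$ be uniform, so that $\D{p}$ is $\log k$ minus the R\'enyi entropy of
$p$. Inequality \eqref{eq:term} holds for real $\alpha$. Suppose that
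$V(n)\ll\epsilon\delta^2$, with the sum taken over the integers
$0\le r\le\alpha-1$, were a sufficient condition for some estimator. Then
$N=O(k^{1-1/\alpha})$, as in Corollary~\ref{cor:sub}.

For $1<\alpha<2$ this contradicts Corollary~\ref{cor:sqrt}. For every
non-integer $\alpha>1$ it contradicts \cite[Theorem~3.2]{Wan26}, which sharpens
a bound of \cite{AOST17}: for all large $k$, estimating the R\'enyi entropy to a
sufficiently small constant accuracy with success probability $\frac23$ takes
$\Omega(k/\log k)$ samples. That theorem is used only for this remark.

\end{document}
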